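\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}
\SetKwComment{tcc}{\# }{}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Red}{Red}
\DeclareMathOperator{\cond}{cond}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\OO}{\mathcal O}
\newcommand{\sO}{\widetilde O}

\title{Fast randomized resultants and discriminants for polynomials with integer coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The resultant of two polynomials of degree at most $d$ with $\tau$-bit integer coefficients has $\sO(d\tau)$ bits, and the best general bound for computing it has long been $\sO(d^2\tau)$ bit operations. For every fixed $\varepsilon>0$, we give a Monte Carlo algorithm that computes it in $\sO(d^{1+\varepsilon}\tau)$ bit operations, with no assumption of genericity or conditioning. We deduce almost linear Monte Carlo bounds for discriminants and for resultants of bivariate integer polynomials. A nonzero output always divides the resultant. Given a bound $\kappa$ on the condition numbers of the roots of one polynomial and of the values of the other at these roots, floating-point root finding therefore certifies the output in $\sO(d(\tau+\log\kappa))$ further bit operations.
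\end{abstract}

\maketitle

Up to a power of a leading coefficient, the resultant of $f$ and $g$ is the product of the values of $g$ at the roots of $f$. Discriminants and norms in number fields are special cases, and it is the basic step of elimination.

Imbach and Moroz~\cite{IM}, extending~\cite{Mor}, showed that the well-conditioned roots of a polynomial of degree $d$, and the values of another one at these roots, can be obtained with $m$ significant bits in $\sO(dm)$ bit operations. This gives the leading bits of a well-conditioned resultant in quasi-linear time. For integer coefficients of $\tau$ bits, the exact resultant has about $d\tau$ bits, and the same method costs $\sO(d^2\tau)$. Modular and subresultant algorithms have the same cost~\cite{Col,Rei,LR,GG}. All these methods compute about $d$ numbers at the precision of the result, although the input and the output have only $\sO(d\tau)$ bits. To our knowledge, no bound subquadratic in $d$ was known for general integer polynomials. Quasi-linear bounds exist for special $f$, such as cyclotomic polynomials of smooth degree~\cite{Ber}.

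More is known when $\ZZ$ is replaced by a polynomial ring over a field. Villard obtained a subquadratic bound for generic inputs~\cite{Vil18}. Over finite fields, van der Hoeven and Lecerf reached almost linear time for generic inputs~\cite{HL}. The work closest to ours is~\cite{Vil23}. Over a finite field, it computes the largest invariant factor of the Sylvester matrix in almost linear time, and this factor is the resultant in the generic case. Both~\cite{HL} and~\cite{Vil23} combine fast arithmetic modulo $(f,g)$ with the algorithms of Kedlaya and Umans~\cite{KU}, and we follow this plan.

Two obstacles arise over the integers. First, reducing a polynomial modulo $(f,g)$ by division or by rounding can create numbers of $d\tau$ bits. We replace this reduction by an exact product formula whose outputs remain short whatever the conditioning. Second, there may be many invariant factors, of very different sizes. We compute them in a bounded number of blocks, with a precision inversely proportional to the size of the block.

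Section~\ref{sec:prelim} states the results. Section~\ref{sec:short} constructs short representatives modulo $(f,g)$, and Section~\ref{sec:exchange} converts many low-precision numbers into a few high-precision ones and back. Section~\ref{sec:block} treats one block of invariant factors, and Section~\ref{sec:res} assembles the algorithm. Certification and applications are in Section~\ref{sec:appl}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notations}
We count bit operations on a random access machine, and $\sO(\cdot)$ hides factors polylogarithmic in the size of the problem. Constants, including the exponents of these factors, may depend on $\varepsilon$. We use freely the standard quasi-linear algorithms for integers and univariate polynomials~\cite{GG}, and their transposes~\cite{BoLS}. The norm $\|h\|$ is the sum of the absolute values of the coefficients of $h$, and the bit-size of $h$ is that of its largest coefficient. We write $S_n$ for the forms of degree $n$ in $\ZZ[x,y]$.

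The following conventions hold in Section~\ref{sec:ring} and from Section~\ref{sec:short} until Section~\ref{sec:general}, where we remove them.
\begin{itemize}
\item The polynomial $f$ is primitive of degree $d$, with leading coefficient $f_d$, and $\deg g\le d$. We identify $f$ and $g$ with the forms $y^df(x/y)$ and $y^dg(x/y)$.
\item The determinant $R$ of the Sylvester map $(u,v)\mapsto uf+vg$ from $S_{d-1}^2$ to $S_{2d-1}$ is nonzero. With $b=\tau+\lceil\log_2(d+1)\rceil$, we have $\|f\|,\|g\|\le2^b$ and $|R|\le2^{2db}$.
\item We know an odd prime $q\nmid f_dR$ of $O(\log(db))$ bits. We set $\Lambda=2^{2b+1}$, and $Q$ is the least power of $q$ with $Q\ge\Lambda^4$. Thus $\log Q=O(b)$.
\item The degree $d$ exceeds any constant, and any fixed power of $\log(db)$, that we need. Otherwise the classical algorithm already meets our bound.
\end{itemize}
An event holds \emph{with high probability} if it fails with probability $O(1/d)$. We often use the following remark: a nonzero additive map on $\ZZ^k$ is nonzero at a uniform random point of $\{0,1\}^k$ with probability at least $1/2$.

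\subsection{Relative condition number}
\label{sec:cond}

Let $\widetilde f$ be the polynomial whose coefficients are the absolute values of those of $f$. A simple nonzero root $\zeta$ has condition number
\[\cond(f,\zeta)=\frac{\widetilde f(|\zeta|)}{|\zeta f'(\zeta)|}.\]
For certification we use Theorems 1 and 2 of~\cite{IM} in the following form. Let $m>\tau+\log_2d$. If all the roots of $f$ have condition number at most $2^m$, they can be computed with relative error $2^{-m}$ in $\sO(dm)$ bit operations. At the same cost, $g$ can be evaluated at $d$ points $z$ of modulus $2^{O(\tau)}$ with errors at most $2^{-m}\widetilde g(|z|)$.

\subsection{The ring of the common roots}
\label{sec:ring}

Modulo the primes dividing $R$, the polynomials $f$ and $g$ have common roots, possibly at infinity. The next two lemmas collect classical facts about them. A \emph{character} of a finite ring $A$ is an additive map $\psi:A\to\RR/\ZZ$. The characters form an $A$-module $\widehat A$, with $(c\psi)(c')=\psi(cc')$.

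\begin{lemma}
\label{lem:ring}
There are a ring $A$ with $|R|$ elements and $X,Y\in A$ such that:
\begin{itemize}
\item[(i)] $XA+YA=A$ and $f(X,Y)=g(X,Y)=0$;
\item[(ii)] for $n\ge2d-1$, the map $h\mapsto h(X,Y)$ from $S_n$ to $A$ is onto, with kernel $fS_{n-d}+gS_{n-d}$;
\item[(iii)] for every integer $M\ge1$, the module of characters of $A/MA$ is generated by two elements.
\end{itemize}
\end{lemma}

\begin{proof}
Since $R\neq0$ and $f$ is primitive, the subscheme $f=g=0$ of $\mathbb P^1_\ZZ$ is the spectrum of a finite ring $A$. The line bundle $\OO(1)$ is trivial on it, and we let $X,Y$ be the images of $x,y$ under a trivialization. This gives (i). The Koszul complex
\[0\to\OO(n-2d)\to\OO(n-d)^2\to\OO(n)\]
resolves its structure sheaf. For $n\ge2d-1$ these terms have no $H^1$, which gives (ii). Taking $n=2d-1$ shows that $A$ is the cokernel of the Sylvester map.

A local factor of $A/MA$ is the quotient of a regular local ring of dimension two by an ideal with $k\le3$ minimal generators. Its minimal free resolution has ranks $1,k,k-1$, so its socle has dimension $k-1\le2$. Duality and Nakayama's lemma give (iii).
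\end{proof}

We call $h(X,Y)$ the \emph{value} of the form $h$. The algorithms handle forms and never need $X$ or $Y$ themselves. Let $\sigma_0,\sigma_1,\dots$ be the invariant factors of the additive group of $A$, ordered so that $\sigma_{j+1}\mid\sigma_j$. Then
\begin{equation}
\label{eq:sigma}
|R|=\prod_j\sigma_j,\qquad \log_2\sigma_j\le\frac{2db}{j+1}.
\end{equation}
We write $A[M]$ for the ideal $\{c\in A:Mc=0\}$. The basis in the next lemma is that of Szekeres~\cite{Sze}.

\begin{lemma}
\label{lem:chart}
Let $\OO$ be a finite unramified extension of $\ZZ_p$, and let $\lambda\in\OO$ be such that $f(1,-\lambda)$ is a unit. Then $Y'=Y+\lambda X$ is a unit of $A_\OO=A\otimes\OO$. With $Z=X/Y'$, there are monic polynomials $H_j$ of degree $j$ such that
\[A_\OO=\bigoplus_j\OO\,H_j(Z),\]
and the additive order of $H_j(Z)$ is the $p$-part of $\sigma_j$. This order is $1$ for $j\ge d$.
\end{lemma}

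\begin{proof}
Modulo $Y'$ we have $f(1,-\lambda)X^d=0$. A maximal ideal containing $Y'$ would thus contain $X$ and $Y$, which is impossible. By Lemma~\ref{lem:ring}(ii), $A_\OO=\OO[Z]$. Write it as $\OO[z]/I$. The ideal $I$ contains a power of $p$ and a monic polynomial of degree $d$.

Choose $h_j\in I$ of degree $j$ with leading coefficient $p^{v_j}$, where $v_j$ is minimal. The $v_j$ are non-increasing and the $h_j$ form a basis of $I$. We show by induction that $p^{v_j}$ divides $h_j$. The polynomial $p^{v_{j-1}-v_j}h_j-zh_{j-1}$ is a combination of $h_0,\dots,h_{j-1}$. It is therefore divisible by $p^{v_{j-1}}$, as is $h_{j-1}$, and the claim follows. We take $H_j=h_j/p^{v_j}$ and use the uniqueness of invariant factors.
\end{proof}

Suitable $\OO$ and $\lambda$ exist for every $p$, so $\sigma_j=1$ for $j\ge d$.

A character $\chi$ is \emph{generating} if $c\mapsto c\chi$ is a bijection from $A$ to $\widehat A$. Given such a $\chi$, the \emph{window} of degree $n$ of $c\in A$ is
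\[W_n(c)=\bigl(\chi(cX^jY^{n-j})\bigr)_{0\le j\le n}\in(\RR/\ZZ)^{n+1}.\]
For $h\in S_k$, one polynomial multiplication turns an approximation of $W_n(c)$ into an approximation of $W_{n-k}(h(X,Y)c)$. The error is multiplied by at most $\|h\|$.

\subsection{Main results}

\begin{theorem}[Resultant]
\label{thm:main}
Fix $\varepsilon>0$. Let $f,g\in\ZZ[z]$ have degrees at most $d$ and coefficients of absolute value at most $2^\tau$, with $\tau\ge1$. A randomized algorithm using $\sO(d^{1+\varepsilon}\tau)$ bit operations returns $\Res(f,g)$ with probability at least $3/4$. Its output is always $0$ or a divisor of $\Res(f,g)$.

If $f$ and $g$ are coprime of degree $d$ and $f$ is primitive, it also returns the Smith form of their Sylvester matrix, with the same cost and probability.
\end{theorem}

The error probability can be reduced by a majority vote. For well-conditioned inputs it can be removed.

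\begin{theorem}[Certified resultant]
\label{thm:cert}
In Theorem~\ref{thm:main}, assume that $f$ is square-free and coprime to $zg$. Assume that we are given $\kappa\ge2$ such that every root $\zeta$ of $f$ satisfies
\[\cond(f,\zeta)\le\kappa,\qquad \widetilde g(|\zeta|)\le\kappa|g(\zeta)|.\]
Then a Las Vegas algorithm computes $\Res(f,g)$ in an expected number $\sO(d^{1+\varepsilon}\tau+d\log\kappa)$ of bit operations.
\end{theorem}

\section{Short representatives}
\label{sec:short}

This section represents large powers of $Q^{-1}\in A$ by forms with short coefficients, and computes long windows at low precision. Both are obtained up to factors that together generate the unit ideal, which will be enough.

\begin{lemma}
\label{lem:short}
Let $s$ be a power of two with $d\le s\le d^2$, and let $m\ge b$. Set $n=2d+s-2$ and $t=d+s-1$. There is a generating character $\chi$, and we can draw $O(\log(db))$ elements $c_\iota\in A$ that generate the unit ideal with high probability, such that for every outcome:
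\begin{itemize}
\item[(i)] for any $0\le k<s$, two forms of degree $d-1$ and bit-size $O(b)$ with values $X^tc_\iota Q^{-k}$ and $Y^tc_\iota Q^{-k}$ can be computed in $\sO(sb)$ bit operations;
\item[(ii)] $W_n(c_\iota)$ can be computed within $2^{-m}$ in $\sO(sm)$ bit operations;
\item[(iii)] if $c\neq0$ and $n'\ge2d-1$, some entry of $W_{n'}(c)$ is at distance at least $2^{-b}$ from $0$.
\end{itemize}
\end{lemma}

The algorithm alternates squarings with steps of Dixon's lifting~\cite{Dix}, as in high-order lifting for integer matrices~\cite{Sto,PS}. See~\cite{PSV} for Sylvester matrices over polynomial rings. The objects that we square are \v Cech cocycles for the two standard charts of $\mathbb P^1$, which we describe explicitly.

\subsection{Pairs and their values}

A \emph{Laurent form} is a homogeneous element of $\RR[x^{\pm1},y^{\pm1}]$. If its degree is negative, it splits uniquely as $F=F^x+[F]+F^y$. The exponent of $x$ is non-negative in $F^x$, that of $y$ is non-negative in $F^y$, and both are negative in $[F]$. We call $F$ \emph{polar} if $F=[F]$. For a form $h$ we have $[h[F]]=[hF]$. A polar form $T$ of degree $-n-2$ is identified with the functional on $S_n$ that sends $h$ to the coefficient $\langle T,h\rangle$ of $x^{-1}y^{-1}$ in $hT$.

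For any $s\ge1$, a \emph{pair of order $s$} is a couple $C=(\alpha,\beta)$ of polar forms of degree $-d-s$ with $[g\alpha-f\beta]=0$. We then write
\[g\alpha-f\beta=U-V,\qquad U=U^x,\quad V=V^y.\]
For $s=1$ the condition is empty, so the integer pairs form a copy of $\ZZ^{2d}$. We keep the notations $n=2d+s-2$ and $t=d+s-1$ for the current order.

If $T$ is polar of degree $-n-2$, then $\partial T=([fT],[gT])$ is a pair. The Koszul sequence $0\to S_{n-2d}\to S_{n-d}^2\to S_n\to0$ is split exact over $\ZZ[1/R]$. By transposition, every pair is $\partial T$ for a unique $T$. This holds over $\RR$, over $\ZZ[1/R]$, and modulo any power of $q$.

An integer pair $C=\partial T$ defines two objects. The functional $T$ is integral on $fS_{n-d}+gS_{n-d}$, so modulo $1$ it induces a character $\psi_C$ of $A$. Every character arises in this way, and $\psi_C=0$ exactly when $T$ is integral. Next, $U(X,Y)\in A[1/Y]$ and $V(X,Y)\in A[1/X]$ agree in $A[1/XY]$. They come from a unique element $v(C)\in A$, the \emph{value} of $C$.

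Both $y^tU$ and $x^tV$ belong to $S_{d-1}$, and
\begin{equation}
\label{eq:num}
(y^tU)(X,Y)=Y^tv(C),\qquad (x^tV)(X,Y)=X^tv(C).
\end{equation}
The first identity is clear in $A[1/Y]$. It holds in $A[1/X]$ because $y^t\alpha$ and $y^t\beta$ contain no negative power of $y$. The second one is symmetric.

\paragraph{Truncation rule}
Suppose that Laurent forms satisfy
\[U_0-V_0=g\alpha_0-f\beta_0\]
in degree $-s$, with $U_0=U_0^x$ and $V_0=V_0^y$. Then $C=([\alpha_0],[\beta_0])$ is a pair, with
\[U=U_0-g\alpha_0^x+f\beta_0^x,\qquad V=V_0+g\alpha_0^y-f\beta_0^y.\]
If all these forms are integral, $v(C)$ is thus $U_0(X,Y)$ in $A[1/Y]$ and $V_0(X,Y)$ in $A[1/X]$.

\begin{lemma}
\label{lem:dual}
There is a generating character $\chi_0$ such that $\psi_C=v(C)\chi_0$ for all integer pairs of all orders.
\end{lemma}

\begin{proof}
If $T$ is integral, the rule with $U_0=V_0=0$ and $(\alpha_0,\beta_0)=(fT,gT)$ gives $v(\partial T)=0$. For each order $s$, we thus have a well-defined additive map $\Phi_s:\psi_C\mapsto v(C)$.

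Given $c\in A$ and a large $k$, choose $h,h'\in S_{k-s}$ with values $cY^k$ and $cX^k$. Then $x^kh-y^kh'\in(f,g)$, and the rule with $U_0=h/y^k$ and $V_0=h'/x^k$ gives a pair of value $c$. So $\Phi_s:\widehat A\to A$ is onto, hence bijective.

For $h\in S_k$ with $k<s$, the pair $([h\alpha],[h\beta])=\partial[hT]$ has character $h(X,Y)\psi_C$. By the rule, its value is $h(X,Y)v(C)$. Hence $\Phi_{s-k}(c\psi)=c\,\Phi_s(\psi)$ for all $c\in A$ when $2d-1\le k<s$. The case $c=1$ shows that all the $\Phi_s$ are equal. The general case shows that this map is $A$-linear. We let $\chi_0$ be the preimage of $1$.
\end{proof}

\subsection{Algorithm}

The \emph{product} of two pairs of orders $s$ and $s'$ is
\[C\cdot C'=\bigl([\alpha U'+V\alpha'],\ [\beta U'+V\beta']\bigr).\]
It is bilinear. Apply the truncation rule to
\[UU'-VV'=(U-V)U'+V(U'-V').\]
This shows that $C\cdot C'$ is a pair of order $s+s'$, and that $v(C\cdot C')=v(C)v(C')$ for integer pairs.

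The \emph{reduction} of an integer pair $C=\partial T$ is
\[\Red C=(C-\partial\overline T)/Q,\]
where $\overline T\equiv T\pmod Q$ has integer coefficients in $[0,Q)$. It is an integer pair of the same order, with value $v(C)Q^{-1}$.

To compute $\overline T$, view $\alpha$ as the sequence $\langle\alpha,x^jy^{n-d-j}\rangle$, and likewise for $\beta$ and $T$. Let $z$ act by shifting the index. The conditions to solve are $fT=\alpha$ and $gT=\beta$, and we know that $g\alpha=f\beta$ wherever both sides are defined. Extend $\alpha$ by zeros. Extend $\beta$ modulo $Q$ so that $g\alpha=f\beta$ still holds, which is a power series division since $q\nmid f_d$. Compute $u_1f+u_2g=1$ in $(\ZZ/Q)[z]$ by the fast Euclidean algorithm and Hensel lifting. Then $u_1\alpha+u_2\beta$ solves both equations. The cost is $\sO(n\log Q)$, and the same method works for any power of $q$.

\begin{algorithm}
\DontPrintSemicolon
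\KwInput{a pair $C_\iota\in\{0,1\}^{2d}$ of order $1$, a power of two $s$, an integer $0\le k<s$}
\KwOutput{a pair of order $s$ and value $v(C_\iota)^sQ^{1-2s-k}$}
$C\gets\Red C_\iota$\;
\For{each of the $\log_2s$ bits of $k$, most significant first}{
$C\gets\Red(C\cdot C)$\;
\lIf{the bit is $1$}{$C\gets\Red C$}
}
\Return $C$\;
\caption{Powers of a pair}
\label{alg:power}
\end{algorithm}

\subsection{Size bounds and complexity}

Set $\|C\|=\|\alpha\|+\|\beta\|$. Since $\|U\|+\|V\|\le2^b\|C\|$, we have $\|C\cdot C'\|\le\Lambda\|C\|\|C'\|$. Also $\|\partial T\|\le\Lambda\|T\|$. We need two identities between real pairs:
\begin{align}
C\cdot C'-C'\cdot C&=\partial(\alpha'\beta-\alpha\beta'),\label{eq:comm}\\
\partial T\cdot C'&=\partial[TU'+F^y\beta'-G^y\alpha'],\label{eq:bdry}
\end{align}
where $F=fT$ and $G=gT$.

In~\eqref{eq:comm}, the first component of the left side is
\[[\alpha(U'-V')-\alpha'(U-V)]=[f(\alpha'\beta-\alpha\beta')].\]
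For~\eqref{eq:bdry}, the pair $\partial T$ has $\alpha=F-F^x-F^y$ and $V=gF^y-fG^y$. Since $[F^xU']=[F^yV']=0$, we get
\[[\alpha U']=[fTU'-F^y(g\alpha'-f\beta')].\]
Adding $[V\alpha']$ gives the first component of the right side. In both identities the second components are computed in the same way. The argument of $\partial$ on the right of~\eqref{eq:bdry} has norm at most $\Lambda\|T\|\|C'\|$.

We claim that after each reduction in Algorithm~\ref{alg:power}, the current pair, of order $s'$, has a real decomposition
\begin{equation}
\label{eq:inv}
C=\partial T+E,\qquad \|T\|\le\Lambda,\qquad \|E\|\le\Lambda^{-3s'}.
\end{equation}
A reduction replaces $(T,E)$ by $((T-\overline T)/Q,E/Q)$, and
\[\|\overline T\|/Q\le n+1\le(d+1)^2\le\Lambda/2.\]
So it preserves~\eqref{eq:inv}, and it establishes it initially from $(T,E)=(0,C_\iota)$. For a squaring, write
\[C\cdot C=\partial T\cdot(C+E)+(E\cdot\partial T-\partial T\cdot E)+E\cdot E.\]
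By~\eqref{eq:comm} and~\eqref{eq:bdry}, this is $\partial T'+E\cdot E$ with
\[\|T'\|\le\Lambda^2(\Lambda^2+2)+\Lambda^2\le2\Lambda^4,\qquad\|E\cdot E\|\le\Lambda^{1-6s'}.\]
The next reduction restores~\eqref{eq:inv} at order $2s'$, which proves the claim. All the pairs thus have bit-size $O(b)$, and Algorithm~\ref{alg:power} costs $\sO(sb)$ for $s\ge d$.

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Draw the $C_\iota$ uniformly and independently, and set $c_\iota=v(C_\iota)^sQ^{1-2s}$. As $v$ is onto, $v(C_\iota)$ avoids a given maximal ideal with probability at least $1/2$. There are at most $2db$ maximal ideals, so $O(\log(db))$ draws generate the unit ideal with high probability. Item (i) follows from~\eqref{eq:num}.

Let $C=\partial T^*$ be the output for $k=0$. The map $\partial$ is given by an injective integer matrix with $n+1$ columns, whose rows have norm at most $2^b$. By Cramer's rule, the coefficients of $\partial^{-1}E$ are at most $2^{bn}\|E\|$ in absolute value. This is at most $1$, since $n\le3s$. Thus the coefficients of $T^*$ are bounded by $\Lambda+1$.

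Let $Q'$ be the least power of $q$ above $2^m(\Lambda+1)$, and compute the residue $\overline T$ of $T^*$ modulo $Q'$. The integer pair $\partial((T^*-\overline T)/Q')$ has value $c_\iota/Q'$. Take $\chi=Q'^{-1}\chi_0$. By Lemma~\ref{lem:dual}, the coefficients of $-\overline T/Q'$ approximate $W_n(c_\iota)$ within $2^{-m}$. This proves (ii).

For (iii), suppose that $W_{n'}(c)$ has a lift $T$ with all coefficients below $2^{-b}$ in absolute value. The coefficients of $\partial T$ are integers of absolute value less than $1$. So $\partial T=0$, whence $T=0$ and $c=0$.
\end{proof}

\section{Exchanging degree and precision}
\label{sec:exchange}

Fix an integer $\nu\ge\max(2,6/\varepsilon)$ and set
\[D=\lceil d^{1/\nu}\rceil,\qquad\Delta=\nu(D-1)(d-1).\]
Apply Lemma~\ref{lem:short} with $s\ge D^\nu$. Let $\gamma$ be one of the elements $X^tc_\iota$ or $Y^tc_\iota$, and let $a_k$ be the form of value $\gamma Q^{-k}$. We only compute $a_0$ and the $a_{D^i}$ for $i<\nu$. For $k=\sum_{i<\nu}k_iD^i$ written in base $D$, define
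\[B_k=\prod_{i<\nu}a_{D^i}^{\,k_i}\,a_0^{\,D-1-k_i}.\]
This form has degree $\Delta$, bit-size $O(Db)$ and value $\delta Q^{-k}$, where $\delta=\gamma^{\nu(D-1)}$. We call the elements $\delta$ the \emph{multipliers}. They generate the unit ideal whenever the $c_\iota$ do.

\begin{lemma}
\label{lem:exchange}
Let $\delta$ be a multiplier, $0\le L\le4d$ and $1\le\ell\le d$. Each of the following tasks takes $\sO(D^5(d+L\ell)b)$ bit operations.
\begin{itemize}
\item[(i)] \emph{Packing.} Given $P\in S_L$ with coefficients in $[0,Q^\ell)$, compute a form of degree $L+\Delta$, bit-size $O(Db)$ and value $\delta Q^{1-\ell}P(X,Y)$.
\item[(ii)] \emph{Reading.} Given $W_{L+\Delta}(c)$ within $2^{-m}$, for a large enough $m=O(Db)$, compute $W_L(\delta c)$ exactly. Here we assume either that $\ell=d$, or that a positive integer $M\le Q^\ell$ with $M\delta c=0$ is given.
\end{itemize}
\end{lemma}

\subsection{Algorithm and correctness}

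Let $\mathcal B$ be the matrix whose columns are the forms $x^jy^{L-j}B_k$, for $0\le j\le L$ and $0\le k<\ell$. To pack $P=\sum P_{j,k}Q^kx^jy^{L-j}$, with digits $P_{j,k}\in[0,Q)$, we return $\sum P_{j,k}x^jy^{L-j}B_{\ell-1-k}$. This is one product by $\mathcal B$.

To read, we multiply the given approximation by the transpose of $\mathcal B$. For each $j$, this yields numbers $\dot\theta_k\in[0,1)$ within $1/(8Q)$ of real lifts $\theta_k$ of $\chi(\delta cQ^{-k}X^jY^{L-j})$. The number $n_k=Q\theta_{k+1}-\theta_k$ is an integer, and we obtain it by rounding $Q\dot\theta_{k+1}-\dot\theta_k$. The identity
\[\theta_{\ell-1}=Q^{1-\ell}\Bigl(\theta_0+\sum_{k<\ell-1}n_kQ^k\Bigr)\]
then gives $\theta_{\ell-1}$ within $Q^{-\ell}/8$.

If $M$ is given, we round to $\frac1M\ZZ$. If $\ell=d$, we use continued fractions, since the denominator is at most $2^{2db}$ and $Q^d\ge2^{8db}$. Multiplying by $Q^{\ell-1}$ gives $\theta_0$ modulo $1$.

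\subsection{Complexity}

We must multiply $\mathcal B$ or its transpose by a vector of bit-size $O(Db)$. We use the multimodular method of Kedlaya and Umans~\cite{KU}, applied over the integers as in~\cite{GHHKS}. For fixed $\nu$ it has the following short form.

The result has bit-size $O(Db)$. We compute it modulo $O(Db)$ primes $p>L+\Delta$ of $O(\log(db))$ bits. Set $y=1$ and represent polynomials by their values at $z=0,\dots,L+\Delta$. This change of basis and its transpose cost $\sO(Dd)$ for each $p$.

Write $j$ and $k$ in base $D$, using $\mu$ digits in total. Then $\mu=O(1)$ and $D^\mu\le D^2(L+1)\ell$. Up to a scaling of the rows and a choice of columns, the matrix becomes
\[\Bigl(\prod_{i=1}^\mu u_{z,i}^{\,k_i}\,v_{z,i}^{\,D-1-k_i}\Bigr)_{z,\ (k_i)\in[0,D)^\mu}.\]
Each $(u_{z,i},v_{z,i})$ has the form $(z^{D^h},1)$ or $(a_{D^h}(z),a_0(z))$. Lift these residues and the vector to $[0,p)$. The product over $\ZZ$ has bit-size $\sO(D)$, so it is determined by its residues modulo the primes $p'$ up to a bound in $\sO(D)$.

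Modulo $p'$, each $(u_{z,i},v_{z,i})$ is a scalar multiple of one of $p'+1$ fixed vectors. The matrix is therefore the product of a matrix with at most one nonzero entry per row and of the $\mu$-th Kronecker power of a $(p'+1)\times D$ matrix. Both factors, and their transposes, are applied in $\sO(Dd+D^{\mu+1})$ bit operations. Summing over $p'$ and $p$ gives
\[\sO\bigl(Db\cdot D\cdot(Dd+D^3(L+1)\ell)\bigr),\]
which proves Lemma~\ref{lem:exchange}.

\section{Invariant factors by blocks}
\label{sec:block}

Windows of degree about $2K$ will reveal the first $K$ invariant factors. We can afford to read them only if their denominators have roughly $db/K$ bits. After each block, we therefore pass to an ideal $A[M]$ with a smaller $M$. A similar balance between dimension and precision is used for dense matrices in~\cite{BLS}.

\begin{lemma}
\label{lem:block}
Let $M$ be a positive divisor of $R$, and let $1\le K\le d\le N$. Let $e_0,\dots,e_{r-1}\in A[M]$ with $2\le r=\sO(1)$, and set $L=2(K+r)$.

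A randomized algorithm asks for $\sO(1)$ exact windows of the form $W_L(\rho(X,Y)e_i)$, where $\rho\in S_N$ has bit-size $O(\log d)$. It performs $\sO(db+N+K\log M)$ other bit operations and returns:
\begin{itemize}
\item a divisor $\dot\sigma_j$ of $\gcd(M,\sigma_j)$ for each $j\le K$;
\item a list of $\sO(1)$ elements of $A$, each given as a sum of $\sO(1)$ terms $(P\rho)(X,Y)e_i$, with $\rho$ as above and $P\in S_L$ having coefficients in $[0,M)$.
\end{itemize}
If the $e_i$ generate the ideal $A[M]$, then with high probability:
\begin{itemize}
\item[(i)] $\dot\sigma_j=\gcd(M,\sigma_j)$ for all $j\le K$;
\item[(ii)] the list generates the ideal $A[\dot\sigma_K]$.
\end{itemize}
\end{lemma}

We use a block Berlekamp--Massey recurrence. As in~\cite{KS,Gie}, its pivots are made generic by random preconditioning, over an extension ring when the primes are small. We never factor $M$.

\subsection{Algorithm and complexity analysis}

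Set $\omega_0=\lceil\log_2(8d^2)\rceil$ and $\Omega=2^{\omega_0}$. For each $\omega\in\{1,\omega_0\}$, we run $O(\omega_0\log(db))$ independent \emph{trials}, each made of steps A and B below. Step C combines them.

A trial works modulo a divisor $\overline M$ of $M$, initially $M$. To \emph{discard} the primes dividing an integer $a$ is to replace $\overline M$ by its largest divisor coprime to $a$. This takes one modular power and one gcd.

\paragraph{A. Preconditioning}
Draw a monic $\phi\in\ZZ[w]$ of degree $\omega$, with its other coefficients uniform in $[0,\Omega^2)$. Let $\mathcal E=\ZZ[w]/(\phi)$. Discard the primes dividing the discriminant of $\phi$ or the norm of $f(1,-w)\in\mathcal E$. This element has bit-size $\sO(d+b)$, and binary splitting computes it in $\sO(db)$ bit operations.

Draw $r^2$ forms $\rho_{a,i}$ of degree $N$ over $\mathcal E$, with all coordinates uniform in $[0,\Omega^2)$. Set
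\[e'_a=\sum_i\rho_{a,i}(X,Y)e_i,\qquad Y'=Y+wX,\qquad Z=X/Y'.\]
By Lemma~\ref{lem:chart}, $Z$ is defined in $(A/\overline MA)\otimes\mathcal E$. Extend $\chi$ linearly over $\mathcal E$ and identify $\frac1M\ZZ/\ZZ$ with $\ZZ/M$. For $0\le a<r$, the formula
\[\psi_a(c)=\chi(e'_aY'^Lc)\]
defines a functional on $(A/\overline MA)\otimes\mathcal E$, with values in $\mathcal E/\overline M$. The values $\psi_a(Z^j)$ for $j\le L$ follow from the requested windows by the transpose of the Taylor shift $y\mapsto y+wx$. We extend the sequence by $\psi_{a+r}=Z\psi_a$, where $(Z\psi)(c)=\psi(Zc)$.

\paragraph{B. Elimination}
For $j<K+r$, we construct a functional $\Pi_j$ that vanishes at $1,Z,\dots,Z^{j-1}$. It equals $\psi_j$ plus a combination of $\psi_0,\dots,\psi_{j-1}$. Its \emph{pivot} is $\pi_j=\Pi_j(Z^j)$.

Start from $\psi_j$ if $j<r$, and from $Z\Pi_{j-r}$ otherwise. This functional already vanishes at $Z^i$ for $i<j-r-1$. For $i$ from $\max(0,j-r-1)$ to $j-1$, subtract a multiple of $\Pi_i$ to cancel the current value $\xi$ at $Z^i$.

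This requires dividing $\xi$ by $\pi_i$. Let $k$ be the gcd of $\overline M$ and the coordinates of $\pi_i$, and let $u=\pi_i/k$. Discard the primes that divide both $\overline M/k$ and the norm of $u$. Also discard those dividing $k/k'$, where $k'$ is the gcd of $k$ and the coordinates of $\xi$. After recomputing $k$ and $u$, the integer $k$ divides $\xi$ and $u$ is invertible modulo $\overline M/k$. We use the quotient $(\xi/k)u^{-1}$. Norms and inverses come from division-free determinants of size $\omega$~\cite{Berk}.

We do not expand all the $\Pi_j$. For $j>r$, step $j$ multiplies the vector $(\Pi_{j-r-1},\dots,\Pi_{j-1})$ by a square matrix of polynomials in $Z$ of degree at most $1$. This matrix depends only on the values of the vector at $Z^i$ for $j-r-1\le i\le j$. Hence $k$ consecutive steps depend only on the values with $j-r-1\le i\le j+2k$.

As in~\cite{BL}, we perform the first half of these steps recursively, update the values by polynomial multiplication, perform the second half, and multiply the two matrices. All the step matrices and pivots cost $\sO(K\log M)$. Earlier results remain valid when $\overline M$ decreases.

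\paragraph{C. Output}
Let $\dot\sigma_j$ be the lcm, over all the trials, of the additive order of $\pi_j$ modulo the final $\overline M$. Set $\mu_j=\dot\sigma_j/\gcd(\dot\sigma_j,\dot\sigma_K)$ for $j<K$, and $\mu_j=1$ for $j\ge K$. For each trial, draw $O(\log(db))$ vectors $(\epsilon_j)\in\{0,1\}^{K+r}$ and write
\begin{equation}
\label{eq:comb}
\sum_j\epsilon_j\mu_j\Pi_j=\sum_{a<r}P_a(Z)\psi_a,\qquad\deg P_a\le L.
\end{equation}
The $P_a$ come from a product tree of the step matrices, with one more row and column to accumulate the sum. We add to the list the $\omega$ coordinates of
\begin{equation}
\label{eq:elt}
(M/\overline M)\sum_{a<r}Y'^LP_a(Z)\,e'_a\ \in A\otimes\mathcal E.
\end{equation}
A Taylor shift expresses $Y'^LP_a(Z)$ as a form of degree $L$ in $X,Y$, so these coordinates have the announced shape. The element~\eqref{eq:elt} vanishes at the discarded primes. At the other primes, it corresponds through $\chi$ to a unit multiple of~\eqref{eq:comb}. This step also costs $\sO(K\log M)$.

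\subsection{Correctness}

Let $p$ divide the final $\overline M$ of a trial. Then $\mathcal E\otimes\ZZ_p$ is a product of unramified extensions $\OO$, and Lemma~\ref{lem:chart} applies to each of them. Let $p^{v_j}$ be the $p$-part of $\gcd(M,\sigma_j)$. Let $F_j$ be the span of $1,\dots,Z^{j-1}$ in $A_\OO/MA_\OO$. By that lemma:
\begin{itemize}
\item[(a)] $F_j$ is isomorphic to $\bigoplus_{i<j}\OO/p^{v_i}$;
\item[(b)] a functional vanishing on $F_j$ is killed by $p^{v_j}$.
\end{itemize}
By (b), $\dot\sigma_j$ always divides $\gcd(M,\sigma_j)$. From now on, assume that the $e_i$ generate $A[M]$.

\subsubsection{Probability of a good trial}

Fix a prime $p\mid M$. A trial is \emph{good} for $p$ if two conditions hold. First, $\phi$ is irreducible modulo $p$ and does not divide $f(1,-w)$ modulo $p$. Then $\OO=\mathcal E\otimes\ZZ_p$ is unramified and (a), (b) apply. Second, for every $j$, the restrictions of $\psi_0,\dots,\psi_{j-1}$ span the dual of $F_j$.

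If $p\ge\Omega$, consider the trials with $\omega=1$. Each residue modulo $p$ is drawn with probability at most $2/\Omega$. As $f$ is primitive, the first condition holds with probability at least $1-2d/\Omega\ge1/2$.

If $p<\Omega$, consider those with $\omega=\omega_0$. Each vector of $\mathbb F_p^\omega$ is drawn with probability between $p^{-\omega}/2$ and $2p^{-\omega}\le2/\Omega$. There are at least $p^\omega/(2\omega)$ monic irreducible polynomials of degree $\omega$, and at most $d/\omega$ of them divide $f(1,-w)$. The first condition thus holds with probability at least $1/(8\omega_0)$.

Assume it holds, and let $\varrho\le d$ be the number of nonzero $v_j$. Since $F_j=F_\varrho$ for $j\ge\varrho$, only $j\le\varrho$ matters. The $p$-torsion $G_j$ of $F_j$ then has dimension $j$ over $\OO/p$. Functionals span the dual of $F_j$ exactly when their common kernel is zero, and this can be tested on $G_j$. So we need the determinant of $\psi_0,\dots,\psi_{j-1}$ on $G_j$ to be nonzero. It is a polynomial of degree $j$ in the coefficients of the $\rho_{a,i}$ modulo $p$. We show that this polynomial is not zero.

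Set $\eta_i(c)=\chi(e_iY'^{L+N}c)$ for $i<r$, and $\eta_{i+r}=Z\eta_i$. The $e_i$ generate $A[M]$ and $1,\dots,Z^{d-1}$ span $A_\OO$. Hence the $\eta_i$ with $i<rd$ span all the functionals, and have rank $j$ on $G_j$. As $N\ge d$, we can specialize the $\rho_{a,i}$ so that
\[\psi_a=\sum_{i<rd}t_i\,\eta_{a+i}\quad\text{for all }a\ge0,\]
with indeterminates $t_i$. By the Cauchy--Binet formula, the determinant is a nontrivial combination of the maximal minors of the $j\times(rd+j-1)$ matrix $(t_{i-a})$.

These minors are linearly independent over every field. Indeed, give $t_i$ the weight $i^2$. By the rearrangement inequality, the minor with columns $i_0<\dots<i_{j-1}$ has a unique term of least weight, namely $\prod_at_{i_a-a}$. This monomial determines the columns.

By the Schwartz--Zippel bound, one of the $\varrho$ determinants vanishes with probability at most $2d^2/\Omega\le1/4$. A trial of the right kind is thus good with probability at least $1/(16\omega_0)$. As $M$ has at most $2db$ prime factors, each of them has a good trial with high probability.

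\subsubsection{Orders of the pivots}

In a good trial, we show by induction that $p$ is not discarded and that $\pi_j$ has order $p^{v_j}$ at $p$. Assume this for the indices below $j$. By (b), a value $\xi$ to be cancelled at $Z^i$ is killed by $p^{v_i}$, so it is a multiple of $\pi_i$ in $\OO/M$. Since $\OO/p$ is a field, the element $u$ of step B is a unit at $p$ whenever $p\mid\overline M/k$. So $\Pi_j$ is constructed without discarding $p$.

The functionals $\Pi_0,\dots,\Pi_j$ span the dual of $F_{j+1}$, which has length $v_0+\dots+v_j$ by (a). Each $\Pi_i$ contributes at most $v_i$ to this length by (b). The restriction of $\Pi_j$ to $F_{j+1}$ must therefore have order $p^{v_j}$, and this is the order of $\pi_j$. This proves (i).

\subsubsection{Generators of the next ideal}

Assume (i) and let $M'=\dot\sigma_K$. By (b), each $\mu_j\Pi_j$ is killed by $M'$ in every trial. So the list is contained in $A[M']$.

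Consider a good trial for $p$, and let $J$ be the $A_\OO$-module of the functionals killed by $M'$. We claim that the $\mu_j\Pi_j$ generate $J$. Take the $\Pi_j$ with $j<K$, together with the $Z^i\Pi_{K+a}$ with $i\ge0$ and $a<r$. They are unitriangular combinations of the $\psi_j$, so they span all the functionals. Those of the second kind lie in $J$.

Suppose now that $\sum_{j<K}t_j\Pi_j\in J$, with $t_j\in\OO$. Evaluating at $1$ gives $M't_0\pi_0=0$, so $\mu_0$ divides $t_0$. We remove this term, evaluate at $Z$, and continue. Thus $\mu_j$ divides $t_j$ for all $j$, which proves the claim.

By Lemma~\ref{lem:ring}(iii), $J/\mathfrak mJ$ has dimension at most $2$ for each of the at most $d$ maximal ideals $\mathfrak m$ of $A_\OO$. A random combination~\eqref{eq:comb} avoids a given proper subspace with probability at least $1/2$. So $k$ combinations fail to span $J/\mathfrak mJ$ with probability at most $(k+1)2^{-k}$.

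Take $k=O(\log(db))$ and a union bound over $p$ and $\mathfrak m$. By Nakayama's lemma, with high probability the elements~\eqref{eq:elt} of a good trial generate $A[M']\otimes\OO$, for every $p$. Their coordinates then generate the $p$-part of $A[M']$. This proves (ii).

\section{Computing the resultant}
\label{sec:res}

Algorithm~\ref{alg:res} maintains a list $\mathcal H$ of forms of a common degree $\deg\mathcal H$. Their values are meant to generate the current ideal $A[M]$.

Each stage begins with the same \emph{setup}. Let $s$ be the least power of two with
\[s\ge\deg\mathcal H+\Delta+4d+D^\nu.\]
Apply Lemma~\ref{lem:short} with fresh random choices and a large enough $m=O(Db)$. Let $e_0,\dots,e_{r-1}$ be all the products $\delta c_\iota h(X,Y)$, where $\delta$ is a multiplier and $h\in\mathcal H$.

For $L\le4d$, set $N=n-\deg\mathcal H-\Delta-L$, which is at least $2d$. Given $\rho\in S_N$, multiplying $W_n(c_\iota)$ by $\rho h$ gives a window of degree $L+\Delta$. We can then read $W_L(\rho(X,Y)e_i)$ by Lemma~\ref{lem:exchange}(ii).

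\begin{algorithm}
\DontPrintSemicolon
\KwInput{$f,g,q$ as in Section~\ref{sec:prelim}}
\KwOutput{divisors $\dot\sigma_j$ of $\sigma_j$ for $j\le d$, or failure}
\tcc{A. Largest invariant factor}
$\mathcal H\gets\{1\}$; run the setup, and take $L=0$, $\ell=d$\;
read $\chi(\rho(X,Y)e_i)$ for all $i$ and for $O(\log(db))$ random $\rho\in S_N$ with coefficients in $\{0,1\}$\;
$\dot\sigma_0\gets$ lcm of the denominators; $K'\gets0$\;
\tcc{B. Blocks of increasing size}
\While{$K'<d$}{
$K\gets\min(d,D\max(K',1))$; $M\gets\dot\sigma_{K'}$\;
$\ell\gets$ least integer with $Q^\ell>M$\;
run the setup, and take $L=2(K+r)$\;
\lIf{$Me_i\neq0$ for some $i$}{fail\label{line:test}}
apply Lemma~\ref{lem:block}; keep $\dot\sigma_j$ for $K'<j\le K$\;
$\mathcal H\gets$ packed forms of the returned list\label{line:pack}\;
$K'\gets K$\;
}
\Return $\dot\sigma_0,\dots,\dot\sigma_d$\;
\caption{Invariant factors}
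\label{alg:res}
\end{algorithm}

In line~\ref{line:test}, for $e_i=\delta c_\iota h(X,Y)$, we pack the constant $M$ with the multiplier $\delta$. Multiplying $W_n(c_\iota)$ by this form and by $h$ approximates a window of $Q^{1-\ell}Me_i$, of degree at least $2d$. By Lemma~\ref{lem:short}(iii), an error below $2^{-b-2}$ suffices to decide with certainty whether $Me_i=0$.

In line~\ref{line:pack}, an element $e$ of the list is a sum of terms $(P\rho B_0h)(X,Y)\,c_\iota$, where $B_0$ has value $\delta$. Choose a multiplier $\delta'$ and $\xi\in\{X,Y\}$. Replace each $P$ by its packed form for $\delta'$, and each $c_\iota$ by the form of value $\xi^tc_\iota$. This gives a form of degree $n+\Delta+d-1$ and value $\delta'\xi^tQ^{1-\ell}e$. The new list $\mathcal H$ consists of these forms, for all $e$, $\delta'$ and $\xi$.

\subsection{Correctness}

The integer $\dot\sigma_0$ always divides $\sigma_0$. Line~\ref{line:test} ensures that the reading is exact and that Lemma~\ref{lem:block} applies. Hence every returned $\dot\sigma_j$ divides $\sigma_j$, whatever the random choices.

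There are at most $\nu+1$ setups. With high probability, the $c_\iota$ generate the unit ideal in all of them. So do the products $\delta c_\iota$, and the products $\delta'\xi^t$.

Step A finds $\sigma_0$ from denominators, as is usual for integer matrices~\cite{ABM}. For a prime $p\mid\sigma_0$, some $(\sigma_0/p)e_i$ is nonzero. The additive map $\rho\mapsto(\sigma_0/p)\chi(\rho(X,Y)e_i)$ is then nonzero on $S_N$. With probability at least $1/2$, a random $\rho$ gives a denominator that does not divide $\sigma_0/p$. So $\dot\sigma_0=\sigma_0$ with high probability.

The list $\{1\}$ generates $A=A[\sigma_0]$. Suppose that an iteration starts with $M=\sigma_{K'}$ and with $\mathcal H$ generating $A[M]$. The $e_i$ also generate $A[M]$, so the test passes. By Lemma~\ref{lem:block}, with high probability $\dot\sigma_j=\sigma_j$ for $K'<j\le K$, and the new $\mathcal H$ generates $A[\sigma_K]$. By induction, all the $\dot\sigma_j$ are correct with high probability.

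\subsection{Complexity}

An iteration replaces $\deg\mathcal H$ by $O(\deg\mathcal H+Dd)$ and increases the bit-size of its forms by $O(Db)$. There are at most $\nu$ iterations. So the degrees and $s$ stay in $O(Dd)$, and the bit-sizes stay in $O(Db)$. In particular $s\le d^2$, and a precision $m=O(Db)$ is enough. Both $|\mathcal H|$ and $r$ are in $\sO(1)$.

Since $M\mid\sigma_{K'}$ and $K\le D(K'+1)$, inequality~\eqref{eq:sigma} gives
\[K\log_2M\le2Ddb,\qquad\ell\le1+\frac d{4(K'+1)}.\]
Thus $\ell\le d$ and $L\ell=\sO(Dd)$. Each of the $\sO(1)$ packings and readings costs $\sO(D^6db)$, which dominates all the other steps. As $D^6=O(d^\varepsilon)$, the total is $\sO(d^{1+\varepsilon}\tau)$.

\subsection{General inputs}
\label{sec:general}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Constant polynomials are handled directly. Exchanging $f$ and $g$ and removing the content of $f$ change the resultant by known factors. We may thus assume that $f$ is primitive and that $d=\deg f\ge\deg g$. Then $R=\pm f_d^{\,d-\deg g}\Res(f,g)$.

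Choose $q$ at random among the first $100db$ odd primes. If $q\mid f_d$, return $0$. Otherwise compute $\Res(f,g)\bmod q$, and return $0$ if it vanishes. When $R\neq0$, the integer $f_dR$ has at most $3db$ prime factors, so this step errs with probability at most $3/100$.

In the remaining case the conventions of Section~\ref{sec:prelim} hold, and we run Algorithm~\ref{alg:res}. We divide $\prod_j\dot\sigma_j$ by $f_d^{\,d-\deg g}$ and choose the sign that agrees with the residue modulo $q$. If any of these steps fails, we return $0$. A nonzero output divides the resultant, and it equals the resultant when all the $\dot\sigma_j$ are correct. Finally, $A$ is the cokernel of the Sylvester map, so the $\sigma_j$ give its Smith form.
\end{proof}

\section{Certification and applications}
\label{sec:appl}

\subsection{Certification by root finding}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
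Let $m=\tau+\lceil\log_2(40d^2\kappa)\rceil$. By Section~\ref{sec:cond}, we compute approximations $\dot\zeta$ of the roots of $f$, and then of the values $g(\dot\zeta)$, in $\sO(dm)$ bit operations. We have $|g(\dot\zeta)-g(\zeta)|\le2d\,2^{-m}\widetilde g(|\zeta|)$, and the evaluation error is at most $2^{1-m}\widetilde g(|\zeta|)$. So each $g(\zeta)$ is known with relative error at most $4d\kappa2^{-m}\le1/(10d)$.

A floating-point product then gives a number $\dot R$ between $0.8$ and $1.2$ times $|\Res(f,g)|$. We repeat the algorithm of Theorem~\ref{thm:main} until its output exceeds $0.7\dot R$ in absolute value. A divisor that passes this test has the same absolute value as the resultant, and its sign was fixed modulo $q$. The correct output always passes, so the expected number of runs is at most $4/3$.
\end{proof}

\subsection{Discriminants and bivariate resultants}

Taking $g=f'$ gives the discriminant of any integer polynomial by a Monte Carlo algorithm in $\sO(d^{1+\varepsilon}\tau)$ bit operations. In this case $\widetilde g(|\zeta|)/|g(\zeta)|\le d\cond(f,\zeta)$. For square-free $f$ with $f(0)\neq0$, a bound on the condition numbers of the roots is thus all that certification needs. For monic irreducible $f$, Theorem~\ref{thm:main} also gives the norm of $g(\zeta)$ in $\mathbb Q(\zeta)$.

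Resultants of bivariate polynomials are one of the test families of the solver in~\cite{IM}. They can now be computed in time almost linear in the usual bound $\sO(d^2e\tau)$ on their size.

\begin{corollary}
Fix $\varepsilon>0$. Let $F,G\in\ZZ[t,z]$ have degrees at most $d$ in $z$ and at most $e\ge1$ in $t$, with coefficients bounded by $2^\tau$. A Monte Carlo algorithm computes $\Res_z(F,G)$ with probability at least $3/4$ in $\sO(d^{2+\varepsilon}e\tau)$ bit operations.
\end{corollary}

\begin{proof}
The norm of the resultant is at most $((d+1)(e+1)2^\tau)^{2d}$, which is below $2^{k-1}$ for some $k=\sO(d\tau)$. Substituting $t=2^k$ preserves the degrees in $z$ and gives integer polynomials of bit-size $O(ek)$. We apply Theorem~\ref{thm:main} and expand the result in base $2^k$ with signed digits.
\end{proof}

The algorithm has not been implemented, and its logarithmic factors grow as $\varepsilon$ decreases. We do not know whether the same bound holds deterministically, or with certification for all inputs.

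\end{document}
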